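# A Trust Region Algorithm for Nonlinearly Constrained Minimization Can Converge to the Global Maximizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the second order guarantee for the trust region method of Byrd, Schnabel and Shultz does not exclude the worst feasible point. The method is run with exact Lagrangian Hessians and least squares multipliers. For every acceptance threshold we construct a problem, with quadratic objective, quadratic constraints and a compact regular feasible set, on which a nonempty open set of starting points is attracted to the unique global maximizer. All reduced Hessians at the iterates are positive definite, and all full steps are accepted. The maximizer has order four, the lowest order that the guarantee allows. The attraction survives every small smooth perturbation that keeps this order.

A second example, with a polynomial objective on the unit circle, reaches the global maximizer by negative curvature steps, each followed by a second order correction. If the subproblems are solved exactly and the radii are small and reduced gently, the basin has density one at the maximizer. With radius halving and an acceptance threshold below $15/16$, the basin has positive area.

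## 1. Introduction.

A descent method for unconstrained minimization cannot converge to a local maximizer, since all its iterates have larger function values than their limit. In this paper we ask whether a similar protection is available for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\qquad\text{subject to}\quad c(x)=0,\tag{1.1}$$

when descent is measured by an exact penalty function.

Byrd, Schnabel and Shultz [1985] gave a trust region version of successive quadratic programming (SQP) for (1.1), based on the $\ell_1$ merit function. They observed that curvature of the constraints can block every step along a direction of negative curvature, and they removed the obstruction with a second order correction. They then proved that, with exact Hessians, the limit of a convergent run satisfies the second order necessary conditions.

One cannot expect every limit to be a minimizer, because Newton's method already converges to the inflection point of $x^3$. One might still expect maximizers to be excluded, at least for almost every starting point. We show that they are not. For each value of the acceptance threshold we give a problem with the following properties.

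(1) The objective and constraints are quadratic. The feasible set is compact, and the constraint gradients are independent at all of its points.

(2) For any positive merit weights and any initial radius, the algorithm converges to the unique global maximizer from a nonempty open set of starting points.

(3) No safeguard is activated on these runs. Each reduced Hessian is positive definite, and each full SQP step is accepted.

(4) On the feasible set, the objective falls away from the maximizer like a definite quartic form. The attraction persists under all small smooth perturbations that preserve the vanishing of the lower order terms.

The order in (4) is the best possible. By the theorem of Byrd, Schnabel and Shultz, a maximizer that is a limit has zero reduced Hessian, and maximality then forces the cubic terms to vanish as well.

The open set that we obtain in (2) is thin. We therefore also give an example in two variables which, under restrictions on the radii, attracts all but a vanishing fraction of the points near the maximizer. There the convergence is produced by the negative curvature steps and corrections themselves. Both examples concern least squares multipliers and unmodified Hessians. We make no claim for other multiplier estimates or for regularized steps.

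Second order guarantees have since been proved for other methods, including those of Dennis and Vicente [1997], Goyens, Eftekhari and Boumal [2024], and Dimou and O'Neill [2026]. The last of these retains the $\ell_1$ merit function and the correction. Like saddle avoidance theorems (Lee et al. [2019], Muşat and Boumal [2026]), these guarantees say nothing against a point whose reduced Hessian is zero.

The closest negative results known to us have other causes. Newton's method without a merit function does not distinguish maximizers from minimizers (see Bertsekas [1982]). The limitations found by Gould and Toint [1999] and by Haeser [2018] involve failure of strict complementarity or of constant rank. Wächter and Biegler [2000] and Byrd, Marazzi and Nocedal [2004] obtain nonstationary limits through shortened steps. Rieussec and Bastin [2026] steer an unconstrained method to a nonminimizer with inexact Hessians. We know of no earlier example in which exact Hessian SQP, descending on an exact penalty function, is drawn from an open set to a maximizer at which the constraints are regular.

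Section 2 states the algorithm. Section 3 constructs the problem with properties (1)–(4), and Section 4 treats the example in two variables.

## 2. Description of the Algorithm.

### Notation

The functions $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are infinitely differentiable, and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors hold componentwise. Let $g=\nabla f$, let $A$ have columns $\nabla c^i$, and let the columns of $Z$ be an orthonormal basis for the null space of $A^T$. Put

$$\lambda=-(A^TA)^{-1}A^Tg,\qquad v=-A(A^TA)^{-1}c,\qquad B=\nabla^2f+\sum_i\lambda^i\nabla^2c^i,$$

$$q(d)=g^Td+\tfrac12d^TBd,\qquad \phi=f+\sum_i\mu^i|c^i|.$$

When $Z^TBZ$ is positive definite, the *SQP step* is the minimizer of $q$ subject to $A^Td=-c$.

The following is the method of Byrd, Schnabel and Shultz with exact Hessians.

**Algorithm**

The data are $\eta\in(0,1)$, $0<\zeta<\theta\le1$, $0<\tau_1\le\tau_2<1$, weights $\mu>0$, a point $x_0$ and an initial radius $\Delta_{\rm in}>0$. Iteration $k$ proceeds as follows at $x=x_k$.

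(1) Stop if $c=0$ and $Z^Tg=0$. Otherwise take $\Delta=\Delta_{\rm in}$ if $k=0$, and any $\Delta\ge\Delta_{k-1}$ if $k>0$.

(2) Choose $\alpha$ between $\min\{1,\theta\Delta/\|v\|\}$ and $\min\{1,\Delta/\|v\|\}$. Form $d=\alpha v+Zu$, where $u$ approximately minimizes $q(d)$ subject to $\|d\|\le\Delta$. Set $pred=-q(d)+\alpha\sum_i\mu^i|c^i|$.

(3) Call a point $x_+$ acceptable if $ared=\phi(x)-\phi(x_+)$ satisfies $ared/pred\ge\eta$. Test $x+d$. If it fails and $\|v\|\le\zeta\Delta$, test $x+d+w$, where $w=-A(A^TA)^{-1}c(x+d)$.

(4) If an acceptable point was found, make it $x_{k+1}$ and set $\Delta_k=\Delta$. Otherwise multiply $\Delta$ by a factor in $[\tau_1,\tau_2]$ and return to (2).

**Comments**

We assume throughout that stage (2) returns the SQP step whenever $\alpha=1$, $Z^TBZ$ is positive definite, and that step fits in the trust region. This is the role of Condition #3 in the original paper, and exact minimization has this property.

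Theorem 3 of that paper concerns an infinite convergent run in an open set on which $g$, $A$, $(A^TA)^{-1}$ and all second derivatives are bounded and $\phi$ is bounded below. Suppose that $u$ always attains fixed fractions of the Cauchy decrease and of the negative curvature decrease. Suppose also that the weights exceed, by a fixed margin, the absolute values of the components of

$$\tilde\mu=\lambda-\tfrac12\alpha(A^TA)^{-1}A^TBv .$$

Then the limit is a Kuhn-Tucker point at which $Z^TBZ$ is positive semidefinite.

Our proofs do not use this theorem, but with exact minimization our runs satisfy its hypotheses. They can be confined to an arbitrarily small ball about a feasible point $x_*$ at which $A$ has full rank and $\mu^i>|\lambda^i(x_*)|$.

## 3. Convergence to a Maximizer by Full Steps.

Let $x_*$ be feasible, with $A(x_*)$ of full rank. The SQP step is invariant under translations and rotations. We may therefore take $x_*=0$ and write $x=(s,y)$, where $\{y=0\}$ is the null space of $A(0)^T$. Then $\partial_sc(0)=0$ and $\partial_yc(0)$ is nonsingular, so $(s,c)$ is a local coordinate system. Write $f=F(s,c)$.

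We call $x_*$ a *quartic maximizer* if

$$F(s,0)=f(x_*)-P(s)+O(\|s\|^5)\tag{3.1}$$

for a positive definite quartic form $P$. Its multiplier is $\lambda_*=-F_c(0,0)$. Define

$$Q^i(u)=\tfrac12u^T\partial_{ss}c^i(0)u,\qquad M(c)=\sum_ic^iF_{ssc^i}(0,0),\qquad H(s,c)=M(c)-\nabla^2P(s).$$

Let $\Omega$ be the open set on which $s\ne0$ and $H(s,c)$ is positive definite. On $\Omega$ put

$$\Psi(s,c)=(s+u,\;Q(u)),\qquad u=H(s,c)^{-1}\nabla P(s).\tag{3.2}$$

This map commutes with the dilations $D_t(s,c)=(ts,t^2c)$, $t>0$.

The first lemma shows that $\Psi$ is the limit of the SQP iteration at small scales. Reduction to a homogeneous map is familiar from the study of Newton's method at singular roots (Griewank [1980]). The same relative weighting of tangential and normal errors appears in Bai and Mei [2018].

**Lemma 1**

Let $x_*$ be a quartic maximizer and let $K\subset\Omega$ be compact. Let $x$ have coordinates $D_tz$ with $z\in K$. For small $t>0$, uniformly in $z$, the matrix $Z^TBZ$ is positive definite, the SQP step satisfies $d=O(t)$, and $x+d$ has coordinates $D_t(\Psi(z)+O(t))$. Moreover,

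$$f(x)-f(x+d)=\lambda_*^T\bigl(c(x+d)-c(x)\bigr)+O(t^3),\qquad q(d)=\lambda_*^Tc(x)+O(t^3).\tag{3.3}$$

**Proof:**

At $x$ we have $\partial_sc=O(t)$, and $F_s=O(t^2)$ by (3.1). The chain rule gives $g=(F_s,0)+AF_c$, and hence

$$\lambda+F_c=-(A^TA)^{-1}(\partial_sc)F_s=O(t^3).$$

If $J$ is the Jacobian of $x\mapsto(s,c)$, it follows that

$$B=J^T\nabla^2F\,J+\sum_i(\lambda^i+F_{c^i})\nabla^2c^i=J^T\nabla^2F\,J+O(t^3).$$

The solutions of $A^Td=-c$ are

$$d=\bigl(u,\;-(\partial_yc)^{-1}(c+\partial_sc\,u)\bigr),\qquad u\in\mathbb R^{n-m},$$

and they satisfy $Jd=(u,-c)$. Therefore

$$q(d)=-F_c^Tc+O(t^4)+\bigl(F_s-F_{sc}c+O(t^5)\bigr)^Tu+\tfrac12u^T\bigl(F_{ss}+O(t^3)\bigr)u,\tag{3.4}$$

where the error terms do not depend on $u$. With $z=(\bar s,\bar c)$, Taylor's theorem gives

$$F_s-F_{sc}c=F_s(s,0)+O(t^4)=-t^3\nabla P(\bar s)+O(t^4),\qquad F_{ss}=t^2H(z)+O(t^3).$$

Thus (3.4) is strictly convex in $u$, and its minimizer is $u=tH(z)^{-1}\nabla P(\bar s)+O(t^2)$. The $y$ component of $d$ is then $O(t^2)$. Since $c+A^Td=0$,

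$$c^i(x+d)=\tfrac12d^T\nabla^2c^i(0)d+O(t^3)=Q^i(u)+O(t^3).$$

This proves the assertion about $x+d$. At both $x$ and $x+d$ we have $f=f(x_*)-\lambda_*^Tc+O(t^3)$. Together with (3.4), this gives (3.3). □

To remove the scale, let $\pi(s,c)=D_{1/\|s\|}(s,c)$, and regard $\hat\Psi=\pi\circ\Psi$ as a map on $\Sigma=\{\|s\|=1\}$. For $0<\sigma<1$, a *$\sigma$-cycle* is a periodic orbit of $\hat\Psi$ in $\Sigma\cap\Omega$ with two properties. First, the derivative of its return map has spectral radius less than one. Second, at each of its points $(s,c)$, the image $(s_+,c_+)=\Psi(s,c)$ satisfies

$$0<\|s_+\|^2<\sigma,\qquad 0<c_+<\sigma c.\tag{3.5}$$

**Lemma 2**

Suppose that a quartic maximizer $x_*$ has a $\sigma$-cycle with $\sigma<1-\eta$, and that $\mu^i>|\lambda_*^i|$ for all $i$. Then there is a nonempty open set of starting points from which every run converges linearly to $x_*$. At every iteration of these runs, $Z^TBZ$ is positive definite and the SQP step is accepted at the first trial.

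**Proof:**

Let $K$ be a compact neighborhood of the cycle in $\Sigma\cap\Omega$ on which (3.5) holds, and let $l$ be the period. In a suitable chart and norm, $\hat\Psi^l$ is a contraction near a point of the cycle. That point therefore has an open neighborhood $V\subset\Sigma$ such that $\hat\Psi^l(\bar V)\subset V$ and $\hat\Psi^j(\bar V)\subset\operatorname{int}K$ for $0\le j<l$.

By compactness these inclusions tolerate small errors. That is, there is a $\delta>0$ such that any sequence in $\Sigma$ with $z_0\in V$ and

$$\|z_{k+1}-\hat\Psi(z_k)\|\le\delta\tag{3.6}$$

returns to $V$ every $l$ steps and stays in $K$.

For an iterate $x_k$ put $t_k=\|s_k\|$ and $z_k=\pi(s_k,c_k)$. Suppose that $z_k\in K$ and $0<t_k<\bar t$, and that the trial radius is at least $\Delta_{\rm in}$. If $\bar t$ is small, Lemma 1 shows that the SQP step exists and has $\|v\|\le\|d\|\le\theta\Delta_{\rm in}$. Hence $\alpha=1$, and the SQP step is the trial step. The lemma also shows that the trial point satisfies (3.6) and

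$$0<t_{k+1}^2<\sigma t_k^2,\qquad 0<c_{k+1}<\sigma c_k .$$

By (3.3),

$$ared=(\mu-\lambda_*)^T(c_k-c_{k+1})+O(t_k^3),\qquad pred=(\mu-\lambda_*)^Tc_k+O(t_k^3).$$

The quantity $(\mu-\lambda_*)^Tc_k$ is bounded below by a positive multiple of $t_k^2$. Thus $ared/pred\ge1-\sigma-O(t_k)>\eta$ for small $\bar t$. The step is accepted and the radius is not reduced.

By induction this applies at every iteration if $z_0\in V$ and $0<t_0<\bar t$. These conditions define a nonempty open set. Finally, $y_k=O(t_k^2)$, so $\|x_k\|/t_k\to1$ and the convergence is linear. □

It remains to find a cycle. If $P$ is convex there is none, since (3.2) then gives $P(s+u)\ge P(s)+\nabla P^TH^{-1}\nabla P>P(s)$. For a nonconvex form, however, a step that starts uphill for $P$ can end at a smaller value of $P$.

We arrange such steps between the coordinate axes of $\mathbb R^3$. Let $e_0,e_1,e_2$ be the coordinate vectors, with indices read modulo 3.

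**Lemma 3**

Let $0<\gamma<1$. There are a positive definite quartic form $P$ on $\mathbb R^3$ and a symmetric matrix $W(p)$, whose entries are quadratic forms in $p\in\mathbb R^3$, such that the recurrence

$$\bigl(W(p_k)-\nabla^2P(s_k)\bigr)p_{k+1}=\nabla P(s_k),\qquad s_{k+1}=s_k+p_{k+1}\tag{3.7}$$

has the following properties.

a) It has the solution $s_k=\gamma^ke_k$, $p_k=s_k-s_{k-1}$, along which the matrices $W(p_k)-\nabla^2P(s_k)$ are positive definite.

b) For every solution $(\dot s_k,\dot p_k)_{k\ge0}$ of the recurrence linearized about this one, there is a scalar $\rho$ with $(\dot s_k,\dot p_k)=\rho\,(s_k,p_k)$ for all $k\ge4$.

**Proof:**

Put $\kappa=1/\gamma$ and

$$P(\xi)=\sum_{i=0}^2\xi_i^2\bigl(\xi_i^2+a\kappa\,\xi_i\xi_{i+1}+a\kappa^2\xi_{i+1}^2\bigr).$$

For $a=4$ this is $\sum_i\xi_i^2(\xi_i+2\kappa\xi_{i+1})^2$. At a zero of this sum, $\xi_i\ne0$ implies $\xi_{i+1}=-\gamma\xi_i/2$, and three applications give a contradiction. So $P$ is positive definite for $a=4$. By compactness of the unit sphere we can fix $a>4$ for which it is still positive definite.

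We have $p_0=(1,0,-\kappa)^T$, $p_1=(-1,\gamma,0)^T$, and

$$\bar g=\nabla P(e_0)=\begin{pmatrix}4\\a\kappa\\0\end{pmatrix},\qquad \nabla^2P(e_0)=\begin{pmatrix}12&3a\kappa&0\\3a\kappa&2a\kappa^2&0\\0&0&2a\kappa^2\end{pmatrix}.$$

With $\nu=(1,\kappa,0)^T$ define

$$H_0=\frac{\bar g\bar g^T}{a-4}+\nu\nu^T+2a\kappa^2e_2e_2^T,\qquad N=H_0+\nabla^2P(e_0)+(3a-8)\operatorname{diag}(1,0,\kappa^2).$$

The vectors $\bar g,\nu,e_2$ are independent, so $H_0$ is positive definite. Since $\bar g^Tp_1=a-4$ and $\nu^Tp_1=0$, we have $H_0p_1=\bar g$. Also $\bar g+\nabla^2P(e_0)p_1=(3a-8)e_0$, and so $Np_1=0$.

Let $U$ be the cyclic shift $Ue_i=e_{i+1}$. The vectors $p_j=(\gamma U)^jp_0$, $j=0,1,2$, have determinant $\gamma^3-1\ne0$. Let $\ell_0,\ell_1,\ell_2$ be the linear forms dual to the basis $p_0,Up_0,U^2p_0$, and set

$$W(\xi)=-(3a-8)\operatorname{diag}(\xi_0^2,\xi_1^2,\xi_2^2)+\sum_{j=0}^2\ell_j(\xi)^2\,U^jNU^{-j}.$$

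Then $W(p_0)-\nabla^2P(e_0)=H_0$, which proves a) for $k=0$. Moreover $P(U\xi)=P(\xi)$ and $W(U\xi)=UW(\xi)U^{-1}$. By homogeneity, the recurrence is invariant under $(s,p)\mapsto(\gamma Us,\gamma Up)$. This proves a) for all $k$.

For b), we linearize at $k=0$. Because $Np_1=0$ and $\ell_1(p_0)=\ell_2(p_0)=0$, only the diagonal term of $W$ contributes to the variation of $W(p_0)$ applied to $p_1$. We obtain

$$H_0\dot s_1=(H_0+T)\dot s_0-2(3a-8)(e_0^T\dot p_0)\,e_0,\qquad T=\nabla^2P(e_0)+\nabla^3P(e_0)[p_1].\tag{3.8}$$

On the plane $\xi_2=0$,

$$\nabla^2P(\xi)e_2=3a\kappa\,\xi_1^2e_1+2a\kappa^2(\xi_0^2+\xi_1^2)e_2 .$$

Adding the value of this expression at $e_0$ to its derivative there along $p_1$ gives $Te_2=-2a\kappa^2e_2=-H_0e_2$. The symmetric matrix $H_0+T$ therefore has zero last row and column.

Two facts now follow from (3.8). First, $e_2^T\dot s_1=0$. Second, $\dot s_1$ depends only on the three numbers $e_0^T\dot s_0$, $e_1^T\dot s_0$, $e_0^T\dot p_0$. By homogeneity the variation $\rho(s_0,p_0)$ produces $\dot s_1=\rho s_1$. Hence $\dot s_1=\rho s_1$ whenever those three numbers are $\rho,0,\rho$.

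By the invariance, both facts carry over to every $k$. The first gives $e_{k+1}^T\dot s_k=0$ for $k\ge1$. Consequently, for $k\ge2$,

$$e_k^T\dot p_k=e_k^T(\dot s_k-\dot s_{k-1})=e_k^T\dot s_k .$$

The second then gives $\dot s_{k+1}=\rho_ks_{k+1}$ for $k\ge2$, where $\rho_k=\gamma^{-k}e_k^T\dot s_k$. This implies $\rho_{k+1}=\rho_k$. So $\dot s_k=\rho_2s_k$ for $k\ge3$, and $\dot p_k=\rho_2p_k$ for $k\ge4$. □

We can now give the main result.

**Theorem 1**

For every $\eta\in(0,1)$ there is a problem (1.1), with $n=13$, $m=10$ and $f,c^i$ polynomials of degree two, for which the following hold.

a) The feasible set is compact and connected, and $A$ has full rank on it. The origin is the unique global maximizer, and it is a quartic maximizer.

b) Let $\mu>0$, $\Delta_{\rm in}>0$ and $\theta,\zeta,\tau_1,\tau_2$ be any admissible parameters. From a nonempty open set of starting points, every run converges linearly to the origin. At each iteration $Z^TBZ$ is positive definite and the SQP step is accepted at the first trial.

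c) Fix these parameters. Consider any smooth problem whose derivatives of order at most four at the origin are sufficiently close to those of this one. Suppose that the origin is feasible for it, and that its objective, restricted to its feasible set, has vanishing derivatives of orders one, two and three there. Then the origin is a quartic maximizer of that problem, and the conclusion of b) holds.

**Proof:**

Choose $\gamma,\sigma>0$ with $2\gamma^2<\sigma<1-\eta$, and take $P$ and $W$ from Lemma 3. Let $b=(b^1,\dots,b^6)$ be a basis of the quadratic forms on $\mathbb R^3$, chosen so close to $\frac32\|s\|^2$ that

$$\|s\|^2\le b^i(s)\le2\|s\|^2 .$$

Choose $\beta>0$ so that $P(s)-\beta\|s\|^4$ is positive definite. Products of quadratic forms span the quartic forms, so this form equals $b(s)^TGb(s)$ for some symmetric $G$.

Let $E$ be a $6\times6$ matrix, to be fixed below. For $y'\in\mathbb R^6$ let $L(y')$ be the symmetric matrix, linear in $y'$, defined by $s^TL(y')s=b(s)^TEy'$. The variables of the problem are

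$$x=(s,y^0,y',y'')\in\mathbb R^3\times\mathbb R\times\mathbb R^6\times\mathbb R^3 .$$

With $\mathbf 1=(1,1,1)^T$, its objective and constraints are

$$\begin{aligned}
f&=-y'^TGy'-\beta(y^0)^2+s^Ty''-y'^TEy',\\
c^0&=\|s\|^2+(y^0)^2-y^0,\\
c'&=b(s)-y',\\
c''&=y''-L(y')s+c^0\mathbf 1 .
\end{aligned}$$

The feasible set is a graph over the sphere $\|s\|^2+(y^0-\frac12)^2=\frac14$. On it $\nabla c^0\neq0$, and $c^0$ does not involve $(y',y'')$. The Jacobian of $(c',c'')$ with respect to $(y',y'')$ is block triangular and nonsingular. Hence $A$ has full rank on the feasible set. At the origin the null space of $A^T$ is the $s$ space.

The last two terms of $f$ can be written as

$$s^Ty''-y'^TEy'=s^T(c''-c^0\mathbf 1)+c'^TE\bigl(b(s)-c'\bigr).\tag{3.9}$$

On the feasible set they vanish, and

$$f=-\bigl(P(s)-\beta\|s\|^4\bigr)-\beta(y^0)^2 .$$

This is negative except at the origin. Near the origin, feasible points have $y^0=\|s\|^2+O(\|s\|^4)$, so (3.1) holds with the form $P$. This proves a). Also $g(0)=0$, so $\lambda_*=0$.

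For this problem $Q(p)=(\|p\|^2,\;b(p),\;\|p\|^2\mathbf 1)$. In the coordinates $(s,c)$ the first two terms of $f$ do not depend on $E$. Let $W_0(p)$ be their contribution to $M(Q(p))$. By (3.9),

$$\xi^TM(Q(p))\,\xi=\xi^TW_0(p)\,\xi+2\,b(p)^TE\,b(\xi).$$

The products $b^i(p)b^j(\xi)$ span the forms that are quadratic in each of $p$ and $\xi$. We can therefore fix $E$ so that $M(Q(p))=W(p)$ for all $p$.

With $c_k=Q(p_k)$, iteration of $\Psi$ is now the recurrence (3.7). By Lemma 3a), the points $\pi(s_k,Q(p_k))=(e_k,Q(U^kp_0))$ form an orbit of $\hat\Psi$ of period three in $\Omega$. Condition (3.5) holds because $\|s_{k+1}\|=\gamma\|s_k\|$ and

$$0<Q^i(p_{k+1})\le2\gamma^2\|p_k\|^2\le2\gamma^2Q^i(p_k).$$

After one application of $\Psi$, any variation of $(s_0,c_0)$ is induced by a variation of $(s_1,p_1)$. By Lemma 3b), four steps later it is tangent to a dilation orbit, and it remains so. The derivative of $\pi$ annihilates such vectors. Since $\hat\Psi^6=\pi\circ\Psi^6$, the derivative of $\hat\Psi^6$ vanishes on the periodic orbit. This orbit is thus a $\sigma$-cycle, and Lemma 2 gives b).

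For c), a rotation close to the identity puts the perturbed problem in the coordinates used in this section. Its data $P,M,Q,\lambda_*$ depend continuously on the derivatives of order at most four. So $P$ remains positive definite and $|\lambda^i_*|<\mu^i$. By the implicit function theorem, $\hat\Psi^3$ has a nearby fixed point. The remaining conditions for a $\sigma$-cycle are strict inequalities, and they persist. Lemma 2 applies again. □

Part c) covers every sufficiently close problem for which the origin is a local maximizer satisfying the second order necessary conditions. Near this example, then, every such maximizer that the theorem of Byrd, Schnabel and Shultz permits as a limit does attract an open set.

## 4. Convergence to a Maximizer by Corrected Steps.

We now show that the devices introduced to leave saddle points can themselves lead to a maximizer. The constraint is the one in the example of Byrd, Schnabel and Shultz [1985, Section 4].

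**Example.** With $x=(\xi_1,\xi_2)$,

$$\text{minimize}\quad \xi_1c(x)^2-(1-\xi_1)^6\qquad\text{subject to}\quad c(x)=\xi_1^2+\xi_2^2-1=0.\tag{4.1}$$

The only Kuhn-Tucker points are the global minimizer $(-1,0)$ and the global maximizer $x_*=(1,0)$, at which $\lambda=0$. Near $x_*$ write

$$x=r(\cos\psi,\sin\psi),\qquad \epsilon=(4|c(x)|)^{1/4}.$$

In this section the minimization in stage (2) is exact, and the constants in $O(\cdot)$ depend only on $\mu,\eta,\theta,\zeta,\tau_1,\tau_2$.

The next lemma shows that each step points toward $\psi=0$, and that acceptance forces the radius to shrink. The algorithm therefore carries out a form of bisection for the maximizer.

**Lemma 4**

There is a $\bar\Delta>0$ such that the following holds whenever $0<\epsilon\le4\Delta$, $\Delta\le\bar\Delta$ and $|\psi|\le2\epsilon$. The reduced Hessian is negative, $x+d$ is rejected, and $x_+=x+d+w$ is tested. For this point,

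$$\frac{ared}{pred}=1-\Bigl(\frac\Delta\epsilon\Bigr)^4\bigl(1+O(\Delta^2)\bigr),\tag{4.2}$$

$$\epsilon_+=\Delta+O(\Delta^3),\qquad \psi_+=\psi-\operatorname{sgn}(\psi)\,\delta,\qquad \delta=\Delta+O(\Delta^3).\tag{4.3}$$

Here $\operatorname{sgn}(0)$ may be either of $\pm1$. The numbers $c(x_+)$ and $\delta$ depend only on $c(x)$ and $\Delta$.

**Proof:**

We have $A=2x$, $Z=(-\sin\psi,\cos\psi)^T$ and $v=-cx/(2r^2)$. Since $\|v\|=O(\Delta^4)$, for small $\bar\Delta$ we have $\|v\|\le\zeta\Delta$ and $\alpha=1$.

Put $h(\xi_1)=-(1-\xi_1)^6$ and $e=(1,0)^T$. Then

$$g=(c^2+h')e+4\xi_1c\,x,$$

$$B=h''ee^T+4c(ex^T+xe^T)+8\xi_1xx^T-\frac{(c^2+h')\cos\psi}{r}\,I .$$

Since $1-\xi_1=O(\epsilon^2)$, we have $h'=O(\epsilon^{10})$ and $h''=O(\epsilon^8)$, while $c^2=\epsilon^8/16$. Therefore

$$Z^TBZ=h''\sin^2\psi-\frac{(c^2+h')\cos\psi}{r}=-c^2\bigl(1+O(\epsilon^2)\bigr),$$

$$Z^T(g+Bv)=(c^2-h'-h''e^Tv)\sin\psi=c^2\bigl(1+O(\epsilon^2)\bigr)\sin\psi .$$

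The model is strictly concave in $u$, so its minimizer is $u=-\operatorname{sgn}(\psi)(\Delta^2-\|v\|^2)^{1/2}$. These formulas, together with $g=O(|c|)$ and $v=O(|c|)$, also give $q(d)=O(c^2)$. As $f(x)=O(c^2)$, both $pred$ and $\phi(x)$ are of the form $\frac14\mu\epsilon^4(1+O(\epsilon^4))$.

Direct computation gives $c(x+d)=\|d\|^2=\Delta^2$, $w=-\Delta^2x/(2r^2)$, and

$$c(x_+)=\frac{\Delta^2(\Delta^2+2c)}{4r^2},\qquad \tan\delta=\frac{|u|}{r-(c+\Delta^2)/(2r)} .$$

Since $r^2=1+c$ and $c=O(\Delta^4)$, these prove (4.3) and the last assertion.

At both trial points $1-\xi_1=O(\Delta^2)$. Hence

$$\phi(x+d)=\mu\Delta^2\bigl(1+O(\Delta^2)\bigr),\qquad \phi(x_+)=\tfrac14\mu\Delta^4\bigl(1+O(\Delta^2)\bigr).$$

The first value exceeds $\phi(x)=O(\Delta^4)$, so $x+d$ is rejected. The second gives (4.2), because $\Delta/\epsilon\ge\frac14$. □

**Theorem 2**

Apply the algorithm to (4.1), with exact subproblem solutions and any weight $\mu>0$. Suppose that no trial radius exceeds a sufficiently small constant $\bar\Delta$, which depends only on $\mu,\eta,\theta,\zeta,\tau_1,\tau_2$. Let

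$$\mathcal R=\{x:\ c(x)\ne0,\ \ 4\psi^4\le|c(x)|\le\tfrac14\Delta_{\rm in}^4\}.$$

a) If $\tau_1(1-\eta)^{1/4}>\frac12$, then every run starting in $\mathcal R$ converges to the global maximizer.

b) Suppose instead that $\eta<15/16$, that $\tau_1=\tau_2=\frac12$, and that each iteration $k\ge1$ begins with radius $\Delta_{k-1}$ or $2\Delta_{k-1}$. Then the same conclusion holds outside a subset of $\mathcal R$ of relative area $O(\Delta_{\rm in}^2)$.

On these runs every accepted step follows negative curvature and includes the second order correction.

**Proof:**

Points of $\mathcal R$ satisfy $0<\epsilon\le\Delta_{\rm in}$ and $|\psi|\le\epsilon/2$. In both cases we can choose

$$\tfrac12<\omega_-<(1-\eta)^{1/4}<\omega_+<1 ,$$

and in case a) we also require $\beta=\tau_1\omega_->\frac12$. By (4.2), if $\bar\Delta$ is small, a trial covered by Lemma 4 succeeds when $\Delta\le\omega_-\epsilon$ and fails when $\Delta\ge\omega_+\epsilon$.

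For a), choose $\Gamma\in(1,2]$ with $\Gamma/\beta-1<\Gamma$. We show by induction that $|\psi_k|\le\Gamma\epsilon_k$ and that iteration $k$ starts with a radius of at least $\omega_+\epsilon_k$. Both statements hold for $k=0$.

If they hold for $k$, the first trial fails. A radius is reduced only if it exceeds $\omega_-\epsilon_k$, so every trial radius exceeds $\beta\epsilon_k$ and Lemma 4 applies throughout. The iteration ends with $\beta\epsilon_k<\Delta_k<\omega_+\epsilon_k$. By (4.3),

$$|\psi_{k+1}|\le\max\{\Gamma\epsilon_k-\delta_k,\;\delta_k\}\le\bigl(\max\{\Gamma/\beta-1,\,1\}+O(\Delta_k^2)\bigr)\Delta_k\le\Gamma\epsilon_{k+1}.$$

Also $\Delta_k\ge\omega_+\epsilon_{k+1}$, which completes the induction. For small $\bar\Delta$ we have $\epsilon_{k+1}\le\frac12(1+\omega_+)\epsilon_k$. Thus $\epsilon_k$ and $\psi_k$ tend to zero, and $x_k\to x_*$.

For b), fix $c(x_0)$ and let $\psi_0$ range over $[-\epsilon_0/2,\epsilon_0/2]$. As above, the first accepted radius $\Delta_0$ lies in

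$$(\omega_-\epsilon_0/2,\;\omega_+\epsilon_0)\subset(\epsilon_0/4,\;\epsilon_0).$$

It has the form $2^{-j}\Delta_{\rm in}$, so it takes at most two values. We treat each value separately.

For $k\ge1$ we have $\epsilon_k=\Delta_{k-1}+O(\Delta_{k-1}^3)$. As long as $|\psi_k|\le2\epsilon_k$, the radii $2\Delta_{k-1}$ and $\Delta_{k-1}$ therefore fail, and $\Delta_{k-1}/2$ succeeds. During this time the run follows the infinite sequences $\Delta_k=2^{-k}\Delta_0$, $\epsilon_k$ and $\delta_k$ determined by Lemma 4, which do not depend on $\psi_0$. Put

$$S_k=\sum_{j\ge k}\delta_j=2\Delta_k+O(\Delta_k^3).$$

For small $\bar\Delta$ we have $S_0\ge\epsilon_0/2\ge|\psi_0|$, and $S_k\le2\epsilon_k$ for $k\ge1$.

If $|\psi_k|\le S_k$, then $|\psi_{k+1}|=\bigl||\psi_k|-\delta_k\bigr|\le S_{k+1}$ unless

$$|\psi_k|<\delta_k-S_{k+1}.\tag{4.4}$$

So the run converges to $x_*$ if (4.4) never occurs. The right side of (4.4) is $O(\Delta_k^3)$. Up to its first occurrence, $\psi_k-\psi_0$ is one of the $2^k$ sums $\sum_{j<k}\pm\delta_j$. The exceptional values of $\psi_0$ are therefore covered by intervals of total length

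$$O\Bigl(\sum_{k\ge0}2^k\Delta_k^3\Bigr)=O(\epsilon_0^3).$$

This is a fraction $O(\Delta_{\rm in}^2)$ of the range of $\psi_0$. Integration over $r_0$ gives b). □

The comparison of each term of a series with its tail, used in part b), goes back to Kakeya [1914].

In case a), the part of a disc of radius $\rho$ about $x_*$ that lies outside $\mathcal R$ has area $O(\rho^5)$ as $\rho\to0$. A starting point drawn uniformly from that disc thus leads to the global maximizer with probability $1-O(\rho^3)$. Some exceptional set of positive area is unavoidable for a method that decreases $\phi$, because every other feasible point has a neighborhood on which $\phi<\phi(x_*)$.
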